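# How Early Can the Inner Loop Stop in Continuous-time Mixed $\mathcal H_2/\mathcal H_\infty$ Policy Optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-loop policy iteration for mixed $\mathcal H_2/\mathcal H_\infty$ state feedback keeps the closed-loop $\mathcal H_\infty$ norm below a level $\gamma$, provided the inner loop is run to convergence. We ask how many inner iterations preserve this guarantee when their number must be chosen without knowing the plant. We assume a positive definite state weight, exact policy evaluations, and an inner loop started from the zero disturbance gain. Let $n$ be the order of the plant and $\kappa$ an input sensitivity of the current gain. At any fixed $\mathcal H_\infty$ margin of that gain, $O(n\sqrt{\log n}+\log\log\kappa)$ inner iterations keep the next gain feasible, and $\Omega(n+\log\log\kappa)$ are necessary in the worst case. An explicit schedule, growing linearly with the outer index, keeps all iterates feasible and makes them converge to the optimum. Stopping earlier can be very harmful. For each $M\ge2$ there are plants, with widely separated time scales, on which one update *from the optimal gain* takes the norm from at most $\gamma/M$ to at least $M\gamma$. This happens for every inner iteration count up to $c_Mn-3$, where $c_M>0$. Moreover, every finite positive count destabilizes some three-state plant from a feasible gain with large $\kappa$.

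**Index Terms.** Robust control, $\mathcal H_\infty$ control, policy iteration, Riccati equations, spectral factorization.

## I. Introduction

Linear quadratic problems have become the standard test cases for the theory of policy optimization (PO) [2]. Mixed $\mathcal H_2/\mathcal H_\infty$ design stands out among them because of *implicit regularization*: certain updates respect an $\mathcal H_\infty$ constraint without any projection [3]. The plant is

$$
dx=(Ax+Bu)\,dt+D\,dw,\qquad z=(Q^{1/2}x,\;R^{1/2}u),\qquad x\in\mathbb R^n,
$$

and the policy $u=-Kx$ is chosen from

$$
\mathcal K=\{K:\ A_K:=A-BK\text{ is Hurwitz},\ \|T_{zw}(K)\|_\infty<\gamma\}.
$$

The objective is $\operatorname{Tr}(D^\top P_KD)$, where $P_K$ is the stabilizing solution of

$$
A_K^\top P_K+P_KA_K+Q+K^\top RK+\gamma^{-2}P_KDD^\top P_K=0. \tag{1}
$$

Cui and Molu [1] solve this problem with two nested loops. The inner loop approximates $P_K$ by policy iteration for a maximizing player, and the outer loop replaces $K$ by $R^{-1}B^\top P_K$. Each inner step is a linear equation, so it can be solved from trajectory data. The argument for implicit regularization, however, uses the exact $P_K$, which the inner loop generally reaches only in the limit.

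Earlier work deals with this in one of three ways.

(i) The inner Riccati equation is solved exactly [3], [4], [5].

(ii) The inner error is treated as a small disturbance [1], [6], [7]. The closest results are [1, Lemma 8] and, in discrete time, [7, Theorem 3]. They give an inner iteration count that is uniform over a sublevel set of a *given* plant. That count depends on the matrices which a model-free method does not know.

(iii) Both players are updated together [8], [9], which leads to Newton-type iterations with local guarantees.

To our knowledge, neither a plant-independent count nor a lower bound on the count has been given.

*Our question is how many inner iterations are needed before the outer update can be trusted.* The inner loop is Newton's method and converges quadratically [10], [11]. One might therefore expect a few iterations to be enough whenever $K$ lies well inside $\mathcal K$. We show that this is false, and that the count is governed by $n$ and two coordinate-free numbers. Put $r(K)=\|T_{zw}(K)\|_\infty/\gamma$, with $r(K)=\infty$ if $A_K$ is not Hurwitz. For $K\in\mathcal K$ define

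$$
\delta(K)=1-r(K)^2,\qquad
\kappa(K)=\lambda_{\max}\Big(P_K\int_0^\infty e^{A_Kt}BR^{-1}B^\top e^{A_K^\top t}dt\Big).
$$

We call $\delta(K)$ the *margin*. The *input sensitivity* $\kappa(K)$ is the supremum of $x^\top P_Kx$ over the states that a unit-energy perturbation of the control can reach from rest.

**Contributions**: All results assume $Q\succ0$, exact policy evaluations, and an inner loop started from zero.

- At a fixed margin, $O(n\sqrt{\log 2n})+\log_2\log_2(2+\kappa)$ inner iterations keep the next gain in $\mathcal K$. All constants are explicit, and the new gain has $\kappa\le2$ (Theorem 1).
- A schedule computed from $n$ and bounds on $\delta(K_0)$ and $\kappa(K_0)$ keeps every outer iterate in $\mathcal K$ and gives convergence to the optimum (Theorem 2).
- A count linear in $n$ is necessary, even at the optimal gain and for any fixed margin (Theorem 3).
- The term $\log_2\log_2(2+\kappa)$ is necessary up to an additive constant, already for $n=3$ and even if only nominal stability is required (Theorem 4).

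A factor $\sqrt{\log n}$ separates our upper and lower bounds, and we do not close this gap.

Several ingredients are classical. The inner loop is Kleinman's iteration [10], whose frequency-domain form is Wilson's method for spectral factorization [12]. We use the bound of the $\mathcal H_\infty$ norm by Hankel singular values [14] and a variant of the cross Gramian [15]. Theorem 3 exploits the known fact that a nearly flat spectrum can have a spectral factor with a large phase [13].

**Notations**: The Euclidean, $L_2$, spectral, Frobenius and $\mathcal H_\infty$ norms are $|\cdot|$, $\|\cdot\|_2$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\infty$. The conjugate transpose of $X$ is $X^*$. For Hurwitz $F$, the controllability and observability Gramians are $\mathcal G_c(F,B)$ and $\mathcal G_o(F,C)$. We write $s-F$ for $sI-F$. From now on $w$ denotes the deterministic input of $\dot x=Ax+Bu+Dw$.

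**Paper Structure**: Section II relates the inner loop to spectral factorization. Section III proves the upper bounds, and Section IV constructs the worst-case plants. The lemmas are proved in Appendix A.

## II. Truncated PO: Spectral Factorization Connection

**Assumption 1:** *$Q\succ0$, $R\succ0$, and $\mathcal K$ is not empty.*

Replacing $(B,K,D)$ by $(BR^{-1/2},R^{1/2}K,D/\gamma)$ leaves $P_K$, $r$, $\delta$ and $\kappa$ unchanged. We therefore take $R=I$ and $\gamma=1$, and write $Q_K=Q+K^\top K$. Under Assumption 1 the equation

$$
A^\top P+PA+Q-P(BB^\top-DD^\top)P=0 \tag{2}
$$

has a solution $P^\star\succ0$ for which $A-(BB^\top-DD^\top)P^\star$ is Hurwitz. The optimal gain is $K^\star=B^\top P^\star$ [3], [16].

**Lemma 1 (Standard Bounds):** *Let $F$ be Hurwitz, $G(s)=C(s-F)^{-1}B$, $X=\mathcal G_o(F,C)$ and $\Sigma=\mathcal G_c(F,B)$.*

1. *$\|G\|_\infty<1$ if and only if $F^\top Y+YF+YBB^\top Y+C^\top C=0$ has a symmetric solution with $F+BB^\top Y$ Hurwitz. In that case $x_0^\top Yx_0=\sup_v(\|Cx\|_2^2-\|v\|_2^2)$ along $\dot x=Fx+Bv$, $x(0)=x_0$, and $X\preceq Y\preceq X/(1-\|G\|_\infty^2)$.*
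2. *For every $Z\succ0$, $\ \|G\|_\infty^2\le4\operatorname{Tr}(Z^{-1}X)\operatorname{Tr}(Z\Sigma)$.*

Fix $K\in\mathcal K$. The inner loop starts from $L_0=0$ and computes, for $q=0,1,\dots$,

$$
A_q=A_K+DL_q,\qquad A_q^\top P_q+P_qA_q+Q_K-L_q^\top L_q=0,\qquad L_{q+1}=D^\top P_q. \tag{3}
$$

The outer update after $q$ inner iterations is

$$
\mathcal T_q(K)=B^\top P_q .
$$

Write $P=P_K$, $L_\infty=D^\top P$ and $A_\infty=A_K+DL_\infty$, and put

$$
E_q=P-P_q,\qquad \Delta_q=P_{q+1}-P_q,\qquad C_q=L_{q+1}-L_q .
$$

Completing the square in (3) gives

$$
A_K^\top P_q+P_qA_K+Q_K+L_{q+1}^\top L_{q+1}=C_q^\top C_q. \tag{4}
$$

Finally, define the transfer functions

$$
W_q=I-L_q(s-A_K)^{-1}D\ \ (q\le\infty),\qquad f_q=W_\infty W_q^{-1},\qquad g_q=C_q(s-A_{q+1})^{-1}D .
$$

**Lemma 2 (Inner-Loop Identities):** *For every $q\ge0$:*

1. *$A_q$ is Hurwitz, $E_q=\mathcal G_o(A_q,L_\infty-L_q)$ and $\Delta_q=\mathcal G_o(A_{q+1},C_q)$. Hence $0\preceq P_0\preceq P_1\preceq\dots\preceq P$. Moreover,*
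$$
A_{q+1}^\top E_q+E_qA_{q+1}+E_qDD^\top E_q+C_q^\top C_q=0. \tag{5}
$$
2. *$W_qW_{q+1}^{-1}=I+g_q$ and $f_q=I-(L_\infty-L_q)(s-A_q)^{-1}D$. On the imaginary axis, $W_\infty^*W_\infty=I-T_{zw}^*T_{zw}$ and $f_{q+1}^*f_{q+1}+g_q^*g_q=I$.*
3. *$\|g_q\|_\infty<1$ and $E_{q+1}\preceq\|g_q\|_\infty^2E_q$.*

**Remark 1:** Lemma 2 needs only $Q\succeq0$. It also holds for complex matrices, with conjugate transposes in place of transposes.

## III. Policy Optimization via Finitely Many Inner Iterations

**Problem 1 (Inner-Loop Budget):** *Find the least integer $q^\star(n,\delta,\kappa)$ with the following property. For every plant of order $n$ satisfying Assumption 1, and every $K\in\mathcal K$ with $\delta(K)\ge\delta$ and $\kappa(K)\le\kappa$, we have $\mathcal T_q(K)\in\mathcal K$ for all $q\ge q^\star(n,\delta,\kappa)$.*

Throughout this section $K\in\mathcal K$, $\delta\in(0,1)$, $\delta\le\delta(K)$ and $\kappa\ge\kappa(K)$. We put $\nu=(1-\delta)/\delta$.

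### A. Inner Loop Convergence

The first lemma limits how far the disturbance can move the state at any inner iterate.

**Lemma 3 (Reachability Bound):** *The Gramian $\Sigma_q=\mathcal G_c(A_{q+1},D)$ satisfies $\Sigma_q\preceq(E_q+P/\nu)^{-1}$. In particular, $\Sigma_q\preceq P^{-1}/\delta$ and $E_q\Sigma_qE_q\preceq(1-\delta)E_q$.*

**Remark 2:** By Lemma 2, $\operatorname{Tr}(D^\top E_{q+1}D)=\operatorname{Tr}(D^\top E_q\Sigma_qE_qD)$. Lemma 1 gives $E_0\preceq r(K)^2P$. Hence Lemma 3 implies

$$
\operatorname{Tr}(D^\top E_qD)\le r(K)^{2q+2}\operatorname{Tr}(D^\top PD). \tag{6}
$$

The estimate of the cost thus converges at a rate independent of $n$. Section IV shows that feasibility can take much longer.

Call step $q$ *slow* if $\|g_q\|_\infty>1/2$. Any other step gives $E_{q+1}\preceq E_q/4$. To count the slow steps, we show that every step removes a fixed fraction of the error on those time scales where $g_q$ is small.

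**Lemma 4 (Local Progress):** *Let $\operatorname{Re}s>0$, $\|g_q(s)\|^2\le\delta/4$ and $X=(s-A_{q+1})^{-1}D$. Then*

$$
\operatorname{Tr}(X^*E_qX)\le36\,\delta^{-2}\operatorname{Tr}(X^*\Delta_qX).
$$

**Lemma 5 (Number of Slow Steps):** *The inner loop has at most*

$$
N(n,\delta)=\min\Big\{40\,\delta^{-2}n\sqrt{\log(1+n^2)},\ \ 16\,n^2\log(1/\delta)\Big\}
$$

*slow steps.*

### B. Outer Loop Stability, Feasibility, and Convergence

The outer update acts through $B$, so the inner error must be measured in that channel too. Define

$$
\rho_q=\left\|\begin{bmatrix}C_q\\ D^\top E_q\end{bmatrix}(s-A_{q+1})^{-1}\begin{bmatrix}D&B\end{bmatrix}\right\|_\infty,
\qquad
e_q=\frac{4n^2}{\delta}\lambda_{\max}(P^{-1}E_q).
$$

**Lemma 6 (Feasibility Test):** *If $\rho_q\le1/2$, then $K'=\mathcal T_q(K)$ belongs to $\mathcal K$, and*

$$
P_{K'}\preceq P+E_q,\qquad \kappa(K')\le2,\qquad \delta(K')\ge\frac{\delta}{16n^2(1+\kappa)}. \tag{7}
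$$

**Lemma 7 (Bounds by the Relative Error):** *We have $\|g_q\|_\infty^2\le e_q$. If $e_q\le1/4$, then $\rho_q^2\le49\,n^2(1+\kappa)\delta^{-2}e_q$.*

**Theorem 1:** *Let Assumption 1 hold. Let $K\in\mathcal K$ satisfy $\delta(K)\ge\delta\in(0,1)$ and $\kappa(K)\le\kappa$. If*

$$
q\ \ge\ \bar q(n,\delta,\kappa):=N(n,\delta)+2\log_2(n/\delta)+\log_2\log_2(2+\kappa)+7,
$$

*then $K'=\mathcal T_q(K)$ belongs to $\mathcal K$, the bounds (7) hold, and $E_q\preceq\delta P$.*

*Proof:* The sequence $e_q$ is nonincreasing, and $e_0\le4n^2/\delta$. By Lemma 2, each step that is not slow divides it by at least four. Lemma 5 therefore gives $e_{q_1}\le1/4$ for some

$$
q_1\le N(n,\delta)+\log_2(n/\delta)+3 .
$$

Lemmas 2 and 7 give $e_{q+1}\le e_q^2$, so $e_{q_1+j}\le4^{-2^j}$.

Put $a=\log_2(16n/\delta)\ge4$, $b=\log_2(2+\kappa)\ge1$ and $j=\lceil1+\log_2a+\log_2b\rceil$. Then $2^j\ge a+b$. For all $q\ge q_1+j$ it follows that

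$$
e_q\le\frac{\delta^2}{256\,n^2(1+\kappa)} .
$$

This implies $E_q\preceq\delta P$, and Lemma 7 gives $\rho_q\le1/2$. Since $\log_2a\le2+\log_2(n/\delta)$, we have $q_1+j\le\bar q(n,\delta,\kappa)$. Lemma 6 completes the proof. ∎

Because (7) controls the parameters of the new gain, Theorem 1 can be iterated.

**Theorem 2:** *Let Assumption 1 hold. Let $K_0\in\mathcal K$ satisfy $\delta(K_0)\ge\delta_0\in(0,1)$ and $\kappa(K_0)\le\kappa_0$. Define*

$$
\kappa_{p+1}=2,\qquad \delta_{p+1}=\frac{\delta_p}{16n^2(1+\kappa_p)},\qquad q_p=\lceil\bar q(n,\delta_p,\kappa_p)\rceil .
$$

*Then the iterates $K_{p+1}=\mathcal T_{q_p}(K_p)$ all belong to $\mathcal K$ and converge to $K^\star$. With an absolute implied constant,*

$$
q_p=O\Big(n^2\Big[p\log 2n+\log\frac{2(1+\kappa_0)}{\delta_0}\Big]\Big).
$$

*Proof:* Feasibility follows from Theorem 1 by induction. The bound on $q_p$ follows from the second term in $N(n,\delta)$.

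Theorem 1 also gives $P_{K_{p+1}}\preceq(1+\delta_p)P_{K_p}$. The positive definite matrices $P_{K_p}/\prod_{j<p}(1+\delta_j)$ are therefore nonincreasing. Since $\sum_p\delta_p<\infty$, the sequence $P_{K_p}$ has a limit $\bar P$. The inner errors are at most $\delta_pP_{K_p}$, so $K_p\to B^\top\bar P$. Passing to the limit in (1) shows that $\bar P$ solves (2).

The matrix $\bar F=A-(BB^\top-DD^\top)\bar P$ is a limit of Hurwitz matrices. The corresponding matrix $F^\star$ for $P^\star$ is Hurwitz. Subtracting the two copies of (2) gives

$$
F^{\star\top}(\bar P-P^\star)+(\bar P-P^\star)\bar F=0 .
$$

This Sylvester equation has only the zero solution, so $\bar P=P^\star$. ∎

**Remark 3:** The growth of $q_p$ covers the largest loss of margin that (7) allows, and we do not claim that it is necessary. If the margins of the iterates stay above a known constant, Theorem 1 gives $O(n\sqrt{\log2n})$ inner iterations for every outer step after the first.

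## IV. Worst-Case Plants

Both constructions concern a single outer step. They therefore also apply to an implementation that starts its first inner loop from zero and warm-starts the later ones.

### A. Loss of Robustness at the Optimal Gain

We first work with complex plants that have one disturbance input. The functions $W_q$ and $f_q$ are then scalar and have no zeros or poles in the closed right half-plane. We use the branches of their logarithms that vanish at infinity, and write $\arg=\operatorname{Im}\log$. Let $s_j(q)$ be the square roots of the eigenvalues of $E_q\,\mathcal G_c(A_\infty,D)$, in decreasing order.

**Lemma 8 (Phase Bounds):** *For such a plant and any $K\in\mathcal K$, we have $|\arg W_q(0)|\le q\pi/2$. If all $s_j(q)<1$, then also*

$$
|\log f_q(0)|\le2\sum_j\operatorname{artanh}s_j(q).
$$

Each inner step thus turns the phase by at most a right angle. The next lemma supplies plants for which the total phase to be acquired is proportional to the order. On these plants the second bound of Lemma 8 is nearly an equality at $q=0$.

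**Lemma 9 (Plants with Large Phase):** *There is an absolute constant $c\in(0,1/4]$ with the following property. Let $M\ge2$, $\beta=c/M$, $0<\alpha\le c/M^2$ and $m\ge1$. For all small $\tau>0$ there is a complex plant of order $m+1$, with one disturbance input, $B=\beta D$ and $Q\succ0$, such that at $K=K^\star$:*

1. *$r(K^\star)\le1/M$ and $\arg W_\infty(0)\ge2\alpha m-1$;*
2. *as $\tau\to0$, $m$ of the numbers $s_j(0)$ tend to $\tan\alpha$, and the remaining one tends to a limit below $1/4$.*

**Theorem 3:** *For every $M\ge2$ there is $c_M>0$ with the following property. For every even $n\ge4$ there is a real plant of order $n$, with two control inputs and two disturbance inputs, that satisfies Assumption 1 and*

$$
r(K^\star)\le\frac1M,\qquad r\big(\mathcal T_q(K^\star)\big)\ge M\quad\text{for all integers } 0\le q\le c_Mn-3 .
$$

*Proof:* Take $\beta$ from Lemma 9, and define $\vartheta\in(0,1)$ by $1-\vartheta^2=\frac34(1+\beta^{-2})^{-2}$. Choose $\alpha\in(0,c/M^2]$ so small that

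$$
c_0:=\alpha-\operatorname{artanh}(\vartheta\tan\alpha)>0 .
$$

These constants depend only on $M$. Put $m=n/2-1$. Take the plant of Lemma 9, with $\tau$ so small that all $s_j(0)<1$ and

$$
2\sum_j\operatorname{artanh}\big(\vartheta s_j(0)\big)\le2(\alpha-c_0)m+1. \tag{8}
$$

Let $0\le q\le c_0m-2$. We claim that

$$
\|1-W_{q+1}\|_\infty>\beta^{-2}. \tag{9}
$$

Suppose not. On the imaginary axis $|W_\infty|^2\ge3/4$, so $|f_{q+1}|^2\ge1-\vartheta^2$ there. Lemma 2 gives $\|g_q\|_\infty\le\vartheta$ and $E_{q+1}\preceq\vartheta^2E_0$. Hence $s_j(q+1)\le\vartheta s_j(0)$. By Lemma 8 and (8),

$$
(q+1)\frac\pi2\ \ge\ \arg W_\infty(0)-|\log f_{q+1}(0)|\ \ge\ 2(c_0m-1)\ \ge\ 2(q+1).
$$

This is impossible, so (9) holds.

Since $W_{q+1}(\infty)=1$, there is a frequency $\omega$ with $|1-W_{q+1}(i\omega)|=\beta^{-2}$. Now $K^\star=\beta L_\infty$ and $K'=\mathcal T_q(K^\star)=\beta L_{q+1}$. Hence $A_{K'}=A_{K^\star}-\beta^2D(L_{q+1}-L_\infty)$, and

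$$
K'(s-A_{K'})^{-1}D=\frac{\beta\,(1-W_{q+1})}{1+\beta^2(W_\infty-W_{q+1})} .
$$

Up to sign, this is a component of $T_{zw}(K')$. At $i\omega$ its modulus is at least

$$
\frac{\beta^{-1}}{2+2\beta^2}\ \ge\ \frac1{4\beta}\ \ge\ M .
$$

Thus $r(K')\ge M$, whether or not $A_{K'}$ is Hurwitz.

Finally, replace each complex matrix $X+iY$ by $\begin{bmatrix}X&-Y\\ Y&X\end{bmatrix}$. This preserves sums, products, adjoints, stability and $\mathcal H_\infty$ norms. It yields a real plant of order $n$, and we may take $c_M=c_0/2$. ∎

**Remark 4:** The exact outer loop leaves $K^\star$ fixed. By (6), the inner loop in Theorem 3 has already found the cost to a relative accuracy of $M^{-2q-2}$ when the update fails. Convergence of the cost therefore gives no warning. The plants are stiff: their optimal closed-loop poles have moduli $1,\tau,\dots,\tau^m$. There is no conflict with [1], [7], whose constants depend on the plant.

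### B. Loss of Stability with Three States

The update $\mathcal T_0$ is Kleinman's step for the LQ regulator, so it is always stabilizing [10]. The exact outer update is stabilizing as well. Every count in between can fail.

**Theorem 4:** *For every $r\in(0,1)$ there is a constant $C_r$ with the following property. For each $q\ge1$ there is a plant with three states, one control input, one disturbance input and $Q\succ0$ such that the gain $K=0$ satisfies*

$$
r(K)\le r,\qquad \log_2\log_2(2+\kappa(K))\le q+C_r,
$$

*and $A-B\,\mathcal T_q(K)$ has an eigenvalue with positive real part.*

*Proof:* Let $\varrho=r/2$ and $(a_1,a_2,a_3)=(1,20,60)$. Take

$$
A=-\operatorname{diag}(a_1,a_2,a_3),\qquad D=(1,0,0)^\top,\qquad Q=\varrho^2\mathbf 1\mathbf 1^\top,
$$

where $\mathbf 1=(1,1,1)^\top$. We make $Q$ definite at the end. At $K=0$ we have $r(K)=\varrho$, and the inner loop does not depend on $B$. Observability gives $P_0\succ0$.

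Write $L_{k,j}$ and $C_{k,j}$ for the entries of the row vectors $L_k$ and $C_k$. Put $d_k=C_{k,1}$, $y_{k,j}=C_{k,j}/d_k$ and $t_k=1-L_{k,1}$. Since $A_k$ is Hurwitz, $t_k>0$. The first rows of (3) and of the Lyapunov equation for $\Delta_k$ give

$$
(t_k+a_j)L_{k+1,j}=\varrho^2+d_kL_{k,j},\qquad 2t_{k+1}d_{k+1}=d_k^2,
$$

$$
(t_{k+1}+a_j)\,y_{k+1,j}=L_{k+1,j}+2t_{k+1}y_{k,j},
$$

with $d_0=\varrho^2/2$ and $y_{0,j}=2/(1+a_j)$.

By induction all $C_{k,j}$ are positive. So $L_{k,j}$ increases with $k$, and $t_k\le1$. Also $d_k=t_k-t_{k+1}<t_k$. The three recursions now yield, for $k\ge1$,

$$
\frac{\varrho^2}{1+a_j}\le L_{k,j}\le\frac{\varrho^2}{a_j},\qquad
d_k\ge2\Big(\frac{\varrho^2}4\Big)^{2^k},\qquad
y_{k,2}\le\frac5{400}.
$$

For the last bound, note that $y_{k,2}\le2/20$ implies $y_{k+1,2}\le5/400$.

Let $x=(1,x_2,x_3)^\top$ solve $\mathbf 1^\top x=0$ and $L_{q+1}x=0$. Then

$$
-x_2=\frac{L_{q+1,1}-L_{q+1,3}}{L_{q+1,2}-L_{q+1,3}}\in(1,33),\qquad x_3=-1-x_2>0 .
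$$

Hence $C_qx\ge d_q(1-33\cdot5/400)\ge d_q/2$. By (4),

$$
h:=x^\top P_qAx=\tfrac12|C_qx|^2\ge d_q^2/8 .
$$

Put $\mu=h/(2x^\top P_qx)>0$ and choose

$$
B=\sqrt{2/h}\,(A-\mu I)x .
$$

Then $B^\top P_qx=\sqrt{h/2}$, and therefore $(A-BB^\top P_q)x=\mu x$.

Since $P_0\preceq P_q\preceq P$ and $1\le|x|\le47$, the number $\mu$ is bounded in terms of $r$. So $|B|^2$, and with it $\kappa(0)$, is at most a constant depending on $r$ times $d_q^{-2}$. This gives the bound on $\kappa$.

Finally, replace $Q$ by $Q+\eta I$ with $\eta>0$ small. By continuity the unstable eigenvalue persists, $r(0)\le r$, and $\kappa(0)$ at most doubles. ∎

**Corollary 1:** *For every $\delta\in(0,1)$ there are $c_\delta,C_\delta>0$ such that, for all $n\ge3$ and $\kappa\ge1$,*

$$
\max\{c_\delta n,\ \log_2\log_2(2+\kappa)\}-C_\delta\ \le\ q^\star(n,\delta,\kappa)\ \le\ C_\delta\,n\sqrt{\log n}+\log_2\log_2(2+\kappa).
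$$

*Proof:* The upper bound is Theorem 1. For the lower bound, consider $\dot x=A_{K^\star}x+Bd$. Equation (1) gives

$$
\tfrac{d}{dt}x^\top P^\star x\le-|K^\star x|^2+2d^\top K^\star x\le|d|^2,
$$

so $\kappa(K^\star)\le1$. Apply Theorem 3 with $M^{-2}\le1-\delta$ and Theorem 4 with $r^2=1-\delta$. Add decoupled stable states to reach order $n$. ∎

## Appendix A: Lemmas and Proofs

*Proof of Lemma 1:* The equivalence and the variational formula are the bounded real lemma [16]. Taking $v=0$ gives $X\preceq Y$. For the upper bound, use $\|Cx\|_2\le(x_0^\top Xx_0)^{1/2}+\|G\|_\infty\|v\|_2$ and maximize over $\|v\|_2$.

For statement 2, the $\mathcal H_\infty$ norm of a stable, strictly proper system is at most twice the sum of its Hankel singular values [14]. That sum is the trace norm of $X^{1/2}\Sigma^{1/2}$, which is at most $\|X^{1/2}Z^{-1/2}\|_F\|Z^{1/2}\Sigma^{1/2}\|_F$. ∎

*Proof of Lemma 2:* Suppose that $A_q$ is Hurwitz, as is the case for $q=0$. Subtracting (3) from (1) gives

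$$
A_q^\top E_q+E_qA_q+(L_\infty-L_q)^\top(L_\infty-L_q)=0,
$$

so $E_q\succeq0$. Subtracting (4) from (1) gives (5). The pair $(D^\top E_q,A_{q+1})$ is detectable, because $A_{q+1}+DD^\top E_q=A_\infty$ is Hurwitz. Hence (5) shows that $A_{q+1}$ is Hurwitz. Subtracting the equation for $E_{q+1}$ from (5) gives the formula for $\Delta_q$.

The first two identities of statement 2 follow from $(s-A_q)^{-1}D=(s-A_K)^{-1}DW_q^{-1}$. For the third, multiply (1) on the right by $(i\omega-A_K)^{-1}D$ and on the left by its adjoint. For the fourth, do the same with (5) and $(i\omega-A_{q+1})^{-1}D$.

Finally, $E_q$ is the stabilizing solution of (5). Lemma 1 gives $\|g_q\|_\infty<1$ and $\Delta_q\succeq(1-\|g_q\|_\infty^2)E_q$, which is statement 3. ∎

*Proof of Lemma 3:* Let an input $d$ drive $\dot x=A_{q+1}x+Dd$ from $x(0)=0$ to $x(T)=\xi$. Put $v=d-D^\top E_qx$, so that $\dot x=A_\infty x+Dv$. By (5),

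$$
\int_0^T|d|^2dt\ \ge\ \xi^\top E_q\xi+\int_0^T|v|^2dt .
$$

Continue the trajectory with $v=0$ after time $T$. Put $w=v+L_\infty x$, so that $\dot x=A_Kx+Dw$. By (1),

$$
\tfrac d{dt}x^\top Px=|w|^2-|z|^2-|v|^2 .
$$

Integrating over $[0,\infty)$ gives $\|v\|_2^2=\|w\|_2^2-\|z\|_2^2\ge\|z\|_2^2/\nu$. Integrating over $[T,\infty)$ gives $\|z\|_2^2\ge\xi^\top P\xi$.

Reaching $\xi$ therefore requires energy at least $\xi^\top(E_q+P/\nu)\xi$, which is the first claim. The other two follow from $\nu\le1/\delta$ and $E_q+P/\nu\succeq E_q/(1-\delta)$. ∎

*Proof of Lemma 4:* Drop the index $q$. Write $F=A_{q+1}$, $H=D^\top E$, $\sigma=\operatorname{Re}s$, $S=(s-F)^{-1}$, $g=CX$ and $f=I-HX$. Put

$$
a^2=\operatorname{Tr}(X^*EX),\qquad b^2=\operatorname{Tr}(X^*\Delta X),\qquad V=2\sigma X^*EX .
$$

We have $\Delta=\mathcal G_o(F,C)$ and $E-\Delta=\mathcal G_o(F,H)$. Since $S$ commutes with $e^{Ft}$,

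$$
b=\|CS\Sigma^{1/2}\|_F,\qquad \sqrt{a^2-b^2}=\|HS\Sigma^{1/2}\|_F. \tag{A.1}
$$

Equation (5) can be written as $(s-F)^*E+E(s-F)=2\sigma E+H^\top H+C^\top C$. Multiply it on the left by $X^*$, and on the right by $X$ or by $S$. With $U=2\sigma S-I$, this gives

$$
f^*f+g^*g+V=I,\qquad f^*HS=X^*EU+g^*CS. \tag{A.2}
$$

The Lyapunov equation for $\Sigma$ gives $U\Sigma U^*=\Sigma-2\sigma XX^*$. By Lemma 3, the matrix $\Xi=X^*EU\Sigma^{1/2}$ therefore satisfies

$$
0\preceq2\sigma\,\Xi\Xi^*\preceq(1-\delta)V-V^2 .
$$

In particular $V\preceq(1-\delta)I$. Hence $f^*f\succeq(1-\delta/4)I-V\succeq\frac34\delta I$, and so $\|(f^*)^{-1}g^*\|\le1$.

For $0\le t\le1-\delta$ we have

$$
\frac{1-\delta-t}{1-\delta/4-t}\le\frac{1-\delta}{1-\delta/4}\le(1-\delta/3)^2 .
$$

Applying this to the eigenvalues of $V$ gives

$$
\|(f^*)^{-1}\Xi\|_F^2=\operatorname{Tr}\big((f^*f)^{-1}\Xi\Xi^*\big)\le(1-\delta/3)^2a^2 .
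$$

Now (A.1) and (A.2) yield $a-b\le\sqrt{a^2-b^2}\le(1-\delta/3)a+b$. Thus $a\le6b/\delta$. ∎

*Proof of Lemma 5:* Choose coordinates in which $P=I$. For $\eta>0$ put $\chi_q(\eta)=\operatorname{Tr}((E_q+\eta I)^{-1}\Delta_q)$. By concavity,

$$
\chi_q(\eta)\le\log\det(E_q+\eta I)-\log\det(E_{q+1}+\eta I).
$$

Since $0\preceq E_q\preceq I$, summation gives

$$
\sum_q\chi_q(\eta)\le n\log(1+1/\eta),\qquad \sum_q\operatorname{Tr}\Delta_q\le n. \tag{A.3}
$$

Let step $q$ be slow. Apply Lemma 1 with $Z=E_q+I/\nu$. Lemma 3 gives $\operatorname{Tr}(Z\Sigma_q)\le n$, so $\chi_q(1/\nu)\ge1/(16n)$. By (A.3) there are at most $16n^2\log(1/\delta)$ slow steps.

For the other bound, note that $\sigma\mapsto\|g_q(\sigma+\cdot)\|_\infty$ is continuous and tends to zero. Choose $\sigma>0$ at which its square equals $\delta/4$. Let $\Sigma^\sigma=\mathcal G_c(A_{q+1}-\sigma I,D)$, so that $\Sigma^\sigma\preceq\Sigma_q\preceq I/\delta$. Integrating Lemma 4 over the line $\operatorname{Re}s=\sigma$ and using Parseval's identity,

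$$
\operatorname{Tr}(E_q\Sigma^\sigma)\le36\,\delta^{-2}\operatorname{Tr}(\Delta_q\Sigma^\sigma)\le36\,\delta^{-3}\operatorname{Tr}\Delta_q .
$$

The observability Gramian of $g_q(\sigma+\cdot)$ is at most $\Delta_q$. Lemma 1 with $Z=E_q+n^{-2}I$ therefore gives

$$
\frac\delta{16}\le\chi_q(n^{-2})\Big(36\,\delta^{-3}\operatorname{Tr}\Delta_q+\frac1{n\delta}\Big).
$$

Let $k$ be the number of slow steps and $\ell=\log(1+n^2)$. Take square roots, sum over the slow steps, and apply the Cauchy–Schwarz inequality and (A.3). The result is

$$
k^2\le576\,\delta^{-4}n^2\ell+16\,\delta^{-2}\ell\,k .
$$

Hence $k\le24\,\delta^{-2}n\sqrt\ell+16\,\delta^{-2}\ell\le40\,\delta^{-2}n\sqrt\ell$. ∎

*Proof of Lemma 6:* Consider $\dot x=A_{K'}x+Dw+Bd$, with $|z|^2=x^\top Q_{K'}x$. Put $J=K'-K$ and $v=w-L_{q+1}x$. Then

$$
\dot x=A_{q+1}x+Dv+B(d-Jx). \tag{A.4}
$$

Using (4) and $K'=B^\top P_q$, and completing squares,

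$$
\tfrac d{dt}x^\top P_qx+|z|^2-|w|^2=|C_qx|^2-|v|^2-|Jx|^2+2d^\top K'x .
$$

The system $(A_{q+1},\sqrt2\,[D\ \,B],C_q)$ has norm at most $1/\sqrt2$. Lemma 1 provides $Y$ with $0\preceq Y\preceq2\Delta_q$ such that, along (A.4),

$$
\tfrac d{dt}x^\top Yx+|C_qx|^2\le\tfrac12|v|^2+\tfrac12|d-Jx|^2 .
$$

The matrix $\hat P=P_q+Y$ satisfies $0\prec\hat P\preceq P+E_q$ and

$$
\tfrac d{dt}x^\top\hat Px+|z|^2-|w|^2\le-\tfrac12|v|^2-|Jx|^2+\tfrac12|d-Jx|^2+2d^\top K'x. \tag{A.5}
$$

Taking $w=d=0$ shows that $A_{K'}$ is Hurwitz.

Next take $d=0$, $x(0)=0$ and $w\in L_2$, and put $\Lambda^2=\|v\|_2^2+\|Jx\|_2^2$. Integrating (A.5) gives $\Lambda^2\le2(\|w\|_2^2-\|z\|_2^2)$. Since $x=(s-A_K)^{-1}(Dw-BJx)$, we have

$$
W_\infty w=v-D^\top E_qx-L_\infty(s-A_K)^{-1}B\,Jx .
$$

By (A.4), $\|D^\top E_qx\|_2\le\Lambda/2$. Since $\mathcal G_o(A_K,L_\infty)=E_0\preceq P$, Lemma 1 with $Z=P$ gives $\|L_\infty(s-A_K)^{-1}B\|_\infty\le2n\sqrt\kappa$. Therefore

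$$
\delta\|w\|_2^2\le\|W_\infty w\|_2^2\le\big(\tfrac32+2n\sqrt\kappa\big)^2\Lambda^2\le16n^2(1+\kappa)\big(\|w\|_2^2-\|z\|_2^2\big).
$$

This proves $K'\in\mathcal K$ and the bound on $\delta(K')$. Inequality (A.5) with $d=0$ and the variational formula of Lemma 1 give $P_{K'}\preceq\hat P$.

Finally take $w=0$. We have $2d^\top K'x-|z|^2\le|d|^2$ and $\frac12|d-Jx|^2-|Jx|^2\le|d|^2$. So (A.5) gives $\frac d{dt}x^\top\hat Px\le2|d|^2$, and hence $\kappa(K')\le2$. ∎

*Proof of Lemma 7:* Choose coordinates in which $P=I$. Lemma 1 with $Z=I$ and Lemma 3 give $\|g_q\|_\infty^2\le4n^2\|E_q\|/\delta=e_q$.

Now let $e_q\le1/4$. By Lemma 2, $W_{q+1}=f_{q+1}^{-1}W_\infty$ has norm at most $2/\sqrt3$. Run the policy $w=L_{q+1}x$ from a state $\xi$. Its payoff $\xi^\top P_{q+1}\xi$ is nonnegative, so

$$
\|w\|_2\le\|z\|_2\le|\xi|+\sqrt{1-\delta}\,\|w\|_2 .
$$

Thus $\|w\|_2\le2|\xi|/\delta$. Since $L_{q+1}(s-A_K)^{-1}\xi=W_{q+1}w$, we obtain $\mathcal G_o(A_K,L_{q+1})\preceq9\delta^{-2}I$. By Lemma 1, the function $G=L_{q+1}(s-A_K)^{-1}B$ satisfies $\|G\|_\infty\le6n\sqrt\kappa/\delta$.

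The resolvent identity gives

$$
(s-A_{q+1})^{-1}B=(s-A_K)^{-1}B+(s-A_{q+1})^{-1}D\,G .
$$

By Parseval's identity and Lemma 3,

$$
\|\mathcal G_c(A_{q+1},B)\|^{1/2}\le\sqrt\kappa+\delta^{-1/2}\|G\|_\infty\le7n\sqrt\kappa\,\delta^{-3/2}.
$$

The system defining $\rho_q$ therefore has controllability Gramian at most $49n^2(1+\kappa)\delta^{-3}I$. By (5), its observability Gramian is $E_q$. One more application of Lemma 1 completes the proof. ∎

*Proof of Lemma 8:* By Lemma 2 and the maximum principle, $W_q/W_{q+1}=1+g_q$ has positive real part in the closed right half-plane. Since $W_0=1$, the first bound follows.

For $\sigma\ge0$ define

$$
X=\int_0^\infty e^{-2\sigma t}e^{A_\infty t}D(L_\infty-L_q)e^{A_qt}dt .
$$

Because $D(L_\infty-L_q)=A_\infty-A_q$, the Sylvester equation for $X$ reads

$$
(\sigma-A_\infty)(I+X)=(I-X)(\sigma-A_q).
$$

Let $\mathcal O$ be the observability operator of $(A_q,L_\infty-L_q)$, and let $\mathcal C$ be the controllability operator of $(A_\infty,D)$. The nonzero eigenvalues $\xi_j$ of $X$ are those of the finite-rank operator $e^{-2\sigma t}\mathcal O\mathcal C$. The singular values of this operator are at most $s_j(q)<1$. Hence $|\xi_j|<1$, and

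$$
f_q(\sigma)=\frac{\det(\sigma-A_\infty)}{\det(\sigma-A_q)}=\frac{\det(I-X)}{\det(I+X)} .
$$

It follows that $\log f_q(\sigma)=-2\sum_j\operatorname{artanh}\xi_j$, since both sides are continuous in $\sigma$ and vanish at infinity.

By Weyl's majorant theorem [17], the moduli of the eigenvalues are weakly majorized by the singular values. Also $|\operatorname{artanh}\xi|\le\operatorname{artanh}|\xi|$, and $\operatorname{artanh}$ is increasing and convex on $[0,1)$. Setting $\sigma=0$ gives the second bound. ∎

*Proof of Lemma 9:* We prescribe the spectral factor first and then build the plant.

*Step 1: the factor.* Let $\tau\le1/2$ and $b=(1-1/(2M^2))^{1/2}$. Define

$$
W(s)=\prod_{k=0}^m\frac{s+b_k}{s+a_k},\qquad a_0=1,\qquad b_0=b-2i\sin\alpha\sum_{k=1}^m\tau^k,
$$

with $a_k=\tau^ke^{-i\alpha}$ and $b_k=\tau^ke^{i\alpha}$ for $k\ge1$. Then $\arg W(0)=2\alpha m+\arg b_0\ge2\alpha m-1$.

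In this step all implied constants are absolute. For $k\ge1$ and $s=i\omega$,

$$
\log\frac{s+b_k}{s+a_k}=i\int_{-\alpha}^{\alpha}\frac{\tau^ke^{i\varphi}}{s+\tau^ke^{i\varphi}}\,d\varphi=
\begin{cases}
2i\alpha+O(\alpha|\omega|/\tau^k), & |\omega|\le\tau^k,\\
2i\tau^k\sin\alpha/s+O(\alpha\tau^{2k}/\omega^2), & |\omega|\ge\tau^k .
\end{cases}
$$

The real parts are dominated by two geometric series, so their sum is $O(\alpha)$.

Write $W=V\cdot(s+b)/(s+1)$. The choice of $b_0$ cancels the terms of order $1/s$ in $\log V$, so $\log V(i\omega)=O(\alpha/\omega^2)$ for $|\omega|\ge1$. For all real $\omega$ it follows that

$$
1-|W(i\omega)|^2=\frac{1/(2M^2)+O(\alpha)}{1+\omega^2},\qquad |1-W(i\omega)|^2=\frac{O(1)}{1+\omega^2}.
$$

If the absolute constant $c$ is small enough, then

$$
1-|W|^2\le M^{-2},\qquad \Psi:=1-|W|^2-\beta^2|1-W|^2\ge\frac1{8M^2(1+\omega^2)}. \tag{A.6}
$$

*Step 2: the plant.* Take a minimal realization $1-W=L(s-F)^{-1}D$. For small $\tau$ it has order $m+1$. The eigenvalues of $F$ are the $-a_k$, and those of $F+DL$ are the $-b_k$.

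Put $x(\omega)=(i\omega-F)^{-1}D$. By (A.6), $\Psi-\eta|x|^2\ge0$ for some $\eta>0$. Multiplied by $|\det(i\omega-F)|^2$, this function is a nonnegative polynomial in $\omega$ of degree at most $2m$. It is therefore the squared modulus of a polynomial of degree at most $m$. By controllability, $\Psi-\eta|x|^2=|hx|^2$ for some row vector $h$.

Set $Q=h^*h+\eta I$, and let $P\succ0$ solve

$$
F^*P+PF+Q+(1+\beta^2)L^*L=0 .
$$

Multiplying by $x^*$ and $x$ gives

$$
2\operatorname{Re}D^*Px=\Psi+(1+\beta^2)|1-W|^2=2\operatorname{Re}Lx .
$$

A stable, strictly proper function whose real part vanishes on the imaginary axis is zero. By controllability, $D^*P=L$.

Now put $B=\beta D$, $K=\beta L=B^*P$ and $A=F+BK$. Then $P$ is the stabilizing solution of both (1) and (2). Hence $K=K^\star$ and $W_\infty=W$. By Lemma 2 and (A.6), $r(K^\star)\le1/M$.

*Step 3: the numbers $s_j(0)$.* These are the nonzero singular values of the integral operator on $L_2(0,\infty)$ with kernel $\Gamma(t,t')=Le^{Ft}e^{A_\infty t'}D$. Write

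$$
W=1+\sum_j\frac{u_j}{s+a_j},\qquad \frac1W=1+\sum_k\frac{v_k}{s+b_k}.
$$

Since $(\partial_{t'}-\partial_t)\Gamma=(Le^{Ft}D)(Le^{A_\infty t'}D)$, comparison of coefficients gives

$$
\Gamma(t,t')=\sum_{j,k}\frac{u_jv_k}{b_k-a_j}\,e^{-a_jt}e^{-b_kt'} .
$$

Let $\tau\to0$ with the other parameters fixed. With $\pi_j=\prod_{l<j}b_l/a_l$, we have $u_j\sim(b_j-a_j)\pi_j$ and $v_j\sim(a_j-b_j)/\pi_j$.

The Gram matrix of the functions $(2\operatorname{Re}a_j)^{1/2}e^{-a_jt}$ tends to $I$, and so does that of the functions $(2\operatorname{Re}b_k)^{1/2}e^{-b_kt'}$. In these two systems, the off-diagonal coefficients of $\Gamma$ are $O(\tau^{|j-k|/2})$. The moduli of the diagonal coefficients are asymptotic to

$$
\frac{|b_j-a_j|}{2\sqrt{\operatorname{Re}a_j\operatorname{Re}b_j}} .
$$

This equals $\tan\alpha$ for $j\ge1$. For $j=0$ it tends to $(1-b)/(2\sqrt b)<1/4$. ∎
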